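\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Mat}[1]{\mathbf{#1}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\doteq}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sparsity of Tempered Optimal Transport by Mass Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparsity theorem of Amid, Nielsen, Nock and Warmuth for optimal transport with tempered exponential measures makes two assertions: (i) every cell of negative regularized cost carries mass, and (ii) certain sign patterns on four cells force one of them to carry little or no mass. We replace the published argument by two elementary exchanges of mass, with no Lagrange multipliers and no formula for the optimal plan. Assertion (ii) follows, at full strength, from a single derivative. Assertion (i) is false as printed, even for metric costs. We prove it for generic marginals, and show that these are exactly the marginals for which it holds for all non-negative costs.
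\end{abstract}

\section{Introduction}

The choice of a regularizer in optimal transport (OT) shapes the support of the plan. Between two distributions on $n$ points, the unregularized problem has a solution with at most $2n-1$ non-zero entries, whereas entropic regularization \citep{cuturi} links every source to every destination. \citet{annw} obtain intermediate supports by moving the problem to tempered exponential measures (TEMs). Their main structural result, Theorem 1 of their paper, relates the support of an optimal plan to the signs of an explicit matrix $\Mat{M}'$.

Their proof has four steps. The first derives a formula for the plan from the Karush--Kuhn--Tucker (KKT) conditions on a non-convex set. The next two examine the signs of the multipliers. The last perturbs four entries, bounds the gain by a power mean inequality and by Jensen's inequality for an auxiliary convex function, and then studies the variations of that bound.

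In this paper, we work on the ordinary transport polytope, where the objective is a signed sum of powers of the entries. Differentiating along one exchange of mass gives an inequality that contains both cases of the theorem's second item. The first item comes from pushing mass $\delta$ around a cycle: opening an empty cell of negative cost gains a fractional power of $\delta$, while the occupied cells lose at most $O(\delta)$.

Such a cycle need not exist, and the published statement needs a correction for this reason. \emph{Its first item is false without a further hypothesis}, as a problem with two sources and two destinations already shows. We therefore prove the second item as printed, and the first item for every pair of marginals that admits no counterexample. The proofs are collected in the appendix and use no outside result.

\section{Definitions}

\subsection{Plans and Their Supports}
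Let $[n]\defeq\{1,\dots,n\}$. We are given a cost matrix $\Mat{M}\in\mathbb{R}_+^{n\times n}$ and probability vectors $\ve{r},\ve{c}\in\mathbb{R}_+^n$. A \emph{plan} is a non-negative matrix with row sums $\ve{r}$ and column sums $\ve{c}$, and $U_n(\ve{r},\ve{c})$ is the set of plans. The \emph{support graph} of a plan $\Mat{P}$ is the bipartite graph that joins row $a$ to column $b$ when $P_{ab}>0$. We write $r(I)\defeq\sum_{a\in I}r_a$, and likewise $c(J)$.

\begin{definition}\label{def:tie}
A \emph{tie} is a pair of sets $I,J\subseteq[n]$ with $r(I)=c(J)$. It \emph{separates} the cell $(i,j)$ if $i\in I$ and $j\notin J$. The marginals are \emph{generic} if every tie has $r(I)\in\{0,1\}$.
\end{definition}

For positive marginals, this is the usual notion of genericity \citep[Definition 2.8]{dk}. The non-generic marginals lie in finitely many hyperplanes.

\subsection{The Regularized Measured Cost}
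We keep the notation of \citet{annw}. Fix $\lambda>0$ and $t\in[0,1)$, and put $t^*\defeq 1/(2-t)\in[1/2,1)$. A tilde denotes the entrywise power $t^*$, so that
\begin{equation}\label{eq:tilde}
\tilde{P}_{ab}=P_{ab}^{t^*},\qquad \tilde{P}_{ab}^{2-t}=P_{ab},\qquad \tilde{P}_{ab}^{1-t}=P_{ab}^{1-t^*}.
\end{equation}
With $\log_s z\defeq(z^{1-s}-1)/(1-s)$, the tempered relative entropy of two non-negative arrays is
\[
D_t(\tilde{\ve{u}}\|\tilde{\ve{v}})\defeq\sum_e\Big(\tilde{u}_e(\log_t\tilde{u}_e-\log_t\tilde{v}_e)-\log_{t-1}\tilde{u}_e+\log_{t-1}\tilde{v}_e\Big).
\]
The \emph{regularized measured cost} is
\begin{equation}\label{eq:rmc}
\min_{\tilde{\Mat{P}}\,:\;\Mat{P}\in U_n(\ve{r},\ve{c})}\ \sum_{a,b}M_{ab}\tilde{P}_{ab}+\frac{1}{\lambda}\,D_t(\tilde{\Mat{P}}\|\tilde{\ve{r}}\tilde{\ve{c}}^\top).
\end{equation}
The minimum is attained by compactness. When $\tilde{\Mat{P}}$ attains it, we call $\Mat{P}$ an \emph{optimal plan}.

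\section{Related Work}

TEMs were introduced by \citet{anw}. Problem \eqref{eq:rmc}, its reformulation in Proposition \ref{prop:reduce} and the sparsity statement are due to \citet{annw}, whose proof is the only earlier one that we know. The four-cell exchange that we use is the one in their Step 4. What we add is a direct estimate of its effect, which also replaces their Step 3 and makes the second item independent of the first.

The other ingredients are classical. Moving mass around an alternating cycle is the pivot of the transportation simplex method \citep{dantzig}, and underlies cyclical monotonicity \citep{dkw}. The link between generic marginals and connected support graphs belongs to the theory of transportation polytopes \citep{kw,dk}. The principle that an infinite slope at zero forces mass into a cell is familiar from entropy minimization, as is the device of mixing with another feasible point \citep{csiszar}. See \citet[Proposition 3.4]{clmw} for the full support of entropic plans.

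A separate literature studies sparsity when a convex penalty is added to a linear transport cost \citep{nutz,ggk}. The objective in \eqref{eq:rmc} is of a different kind, since it can be convex in some entries of the plan and concave in others.

\section{Sparsity With TEMs, Without Multipliers}

\subsection{The Cost on the Transport Polytope}
Define
\[
M'_{ab}\defeq\lambda M_{ab}-\frac{(\tilde{r}_a\tilde{c}_b)^{1-t}}{1-t},
\qquad
F(\Mat{P})\defeq\sum_{a,b}M'_{ab}\,P_{ab}^{t^*}.
\]
Since $\Mat{M}$ is non-negative, $M'_{ab}<0$ implies $r_a>0$ and $c_b>0$.

\begin{proposition}[\citealp{annw}]\label{prop:reduce}
The optimal plans are the minimizers of $F$ on $U_n(\ve{r},\ve{c})$.
\end{proposition}

\subsection{Sparsity Patterns}

\begin{theorem}\label{th:main}
Every optimal plan $\Mat{P}$ has the following properties.
\begin{enumerate}
\item If $M'_{ij}<0$ and no tie separates $(i,j)$, then $\tilde{P}_{ij}>0$. In particular, for generic marginals, $M'_{ij}<0$ always implies $\tilde{P}_{ij}>0$.
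\item Let the marginals be arbitrary, and let $i\neq k$ and $j\neq l$ satisfy $M'_{ij}>0$, $M'_{il}<0$ and $M'_{kj}<0$.
\begin{enumerate}
\item If $M'_{kl}>0$, then $\tilde{P}_{ij}=0$ or $\tilde{P}_{kl}=0$.
\item If $M'_{kl}<0$ and $\tilde{P}_{ij}>0$, then
\[
\tilde{P}_{kl}^{1-t}\leq\frac{|M'_{kl}|}{|M'_{ij}|+|M'_{il}|+|M'_{kj}|}\cdot\max\{\tilde{P}_{ij},\tilde{P}_{il},\tilde{P}_{kj}\}^{1-t}.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

This is Theorem 1 of \citet{annw}, except that their item 1 has no condition on ties. Our proof uses only small perturbations, so it also covers every local minimizer of $F$. Nothing in the rest of this section is needed for that proof. The remaining results explain why item 1 has to be corrected, and how little is lost.

\subsection{Ties Can Leave a Negative Cell Empty}

\begin{example}\label{ex:line}
Take any $t\in[0,1)$ and four points on a line, with
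\[
M_{ab}=|a-b|,\qquad \ve{r}=(\tfrac12,0,\tfrac12,0),\qquad \ve{c}=(0,\tfrac12,0,\tfrac12),\qquad \lambda=\frac{4^{t^*-1}}{2(1-t)}.
\]
Only rows $1,3$ and columns $2,4$ carry mass. On these, $M'_{ab}=\lambda(M_{ab}-2)$, so $\Mat{M}'$ and a general plan are
\[
\lambda\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\frac12-x&x\\x&\frac12-x\end{pmatrix},\quad 0\leq x\leq\tfrac12.
\]
Hence $F=-2\lambda(\frac12-x)^{t^*}$, whose unique minimizer is $x=0$. The optimal plan has $P_{32}=0$, although $M'_{32}=-\lambda<0$.
\end{example}

\begin{remark}
The published argument takes the existence of KKT multipliers for granted. In the variables $\tilde{\Mat{P}}$, the marginal constraints have zero partial derivative at an empty cell. Stationarity there reads $M'_{ij}=\lambda\Pi_{ij}$, where $\Pi_{ij}\geq0$ is the multiplier of the constraint $\tilde{P}_{ij}\geq0$. Assuming that multipliers exist thus already assumes that no negative cell is empty. At the optimum of Example \ref{ex:line}, they do not exist.
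\end{remark}

The mechanism is general. Mass that crosses a tie in one direction must be matched by mass crossing in the other, and the cost of the return can cancel the gain. Below, complements are taken in $[n]$, and $[z]_+\defeq\max\{0,z\}$.

\begin{lemma}\label{lem:block}
Let $(I,J)$ be a tie, and let $C\defeq\sum_{(a,b)\in I^c\times J}[-M'_{ab}]_+$. Suppose that $M'_{ab}\geq C$ on $I\times J^c$, and that $M'_{ab}<0$ at every cell of $(I\times J)\cup(I^c\times J^c)$ with $r_ac_b>0$. Then every optimal plan vanishes on $I\times J^c$ and on $I^c\times J$.
\end{lemma}

\begin{example}
The unrestricted statement also fails when the cost is a metric and all marginals are positive. Take $t=0$, $\lambda=1/51$, $\ve{r}=(1,49,1)/51$, $\ve{c}=(1,25,25)/51$ and
\[
\Mat{M}=\begin{pmatrix}0&6&6\\6&0&1\\6&1&0\end{pmatrix},
\qquad\text{so that}\qquad
\Mat{M}'=\frac{1}{51}\begin{pmatrix}-1&1&1\\-1&-35&-34\\5&-4&-5\end{pmatrix}.
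\]
Lemma \ref{lem:block} applies with $I=J=\{1\}$ and $C=1/51$. Every optimal plan has $P_{21}=0$, although $M'_{21}<0$.
\end{example}

The same lemma shows that no weaker assumption on the marginals can replace genericity.

\begin{theorem}\label{th:sharp}
Fix $t$, $\lambda$ and non-generic marginals. There are a cost matrix $\Mat{M}\in\mathbb{R}_+^{n\times n}$ and a cell $(i,j)$ with $M'_{ij}<0$ that is empty in every optimal plan.
\end{theorem}

\subsection{Negative Cells Under Arbitrary Marginals}
In the presence of ties, the conclusion of item 1 can still be obtained from an assumption on the costs.

\begin{proposition}\label{prop:mix}
Let $M'_{ij}<0$. Suppose that some plan $\Mat{Q}$ has $Q_{ij}>0$ and vanishes wherever $\Mat{M}'$ is positive. Then $P_{ij}>0$ in every optimal plan $\Mat{P}$.
\end{proposition}

Consequently, item 1 holds as originally printed in two further situations.
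\begin{itemize}
\item \emph{The seed matrix can be balanced.} The algorithm of \citet{annw} for \eqref{eq:rmc} rescales the rows and columns of a matrix whose support is $\{(a,b):M'_{ab}<0\}$. If a positive rescaling of that matrix is a plan, it serves as $\Mat{Q}$ for all negative cells.
\item \emph{The marginals are equal and $\Mat{M}$ is a metric matrix.} Then $\Mat{M}'$ is symmetric with non-positive diagonal. If $i=j$, take $\Mat{Q}=\operatorname{diag}(\ve{r})$. Otherwise, start from $\operatorname{diag}(\ve{r})$ and move a small mass from $(i,i)$ to $(i,j)$, and the same mass from $(j,j)$ to $(j,i)$.
\end{itemize}

\section{Conclusions}

The sparsity patterns of OT with TEMs follow from two exchanges of mass on the transport polytope. The four-cell patterns hold without restriction. A cell of negative cost can be empty only if a tie between the marginals separates it, and this exception does occur for every non-generic pair of marginals.

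\appendix
\section{Proof of the Sparsity Theorem}

\begin{proof}[Proof of Proposition \ref{prop:reduce}]
The $(2-t)$-th powers of the entries sum to $1$ in both $\tilde{\Mat{P}}$ and $\tilde{\ve{r}}\tilde{\ve{c}}^\top$. The $\log_{t-1}$ terms of $D_t$ therefore cancel, leaving
\[
D_t(\tilde{\Mat{P}}\|\tilde{\ve{r}}\tilde{\ve{c}}^\top)=\frac{1}{1-t}\Big(1-\sum_{a,b}\tilde{P}_{ab}(\tilde{r}_a\tilde{c}_b)^{1-t}\Big).
\]
So $\lambda$ times the objective in \eqref{eq:rmc} equals $F(\Mat{P})+1/(1-t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textbf{Item 1.} Suppose that $M'_{ij}<0$ and $P_{ij}=0$. If the support graph contains a simple path from row $i$ to column $j$, add $\delta>0$ at $(i,j)$, and alternately subtract and add $\delta$ along the path, starting and ending with a subtraction. For small $\delta$, the result is a plan. The entries on the path are positive, so $F$ changes by
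\[
M'_{ij}\,\delta^{t^*}+O(\delta).
\]
Since $t^*<1$, this is negative for small $\delta$, contradicting optimality.

Hence the rows $I$ and columns $J$ in the connected component of row $i$ satisfy $i\in I$ and $j\notin J$. Both $r(I)$ and $c(J)$ equal the mass of $\Mat{P}$ on $I\times J$, so $(I,J)$ is a tie separating $(i,j)$. Moreover, $0<r_i\leq r(I)=c(J)\leq1-c_j<1$, so the marginals are not generic.

\medskip
\noindent\textbf{Item 2.} Both claims are trivial unless $P_{ij}>0$ and $P_{kl}>0$, which we now assume. Put
\[
A\defeq|M'_{ij}|+|M'_{il}|+|M'_{kj}|,\qquad m\defeq\max\{P_{ij},P_{il},P_{kj}\}>0.
\]
For $0\leq\delta<\min\{P_{ij},P_{kl}\}$, subtract $\delta$ at $(i,j)$ and $(k,l)$, and add $\delta$ at $(i,l)$ and $(k,j)$. Let $f(\delta)$ be the value of $F$ at the resulting plan. The function $f$ is continuous, and for $\delta>0$ the sign assumptions give
\begin{align*}
-\frac{f'(\delta)}{t^*}
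&=\frac{|M'_{ij}|}{(P_{ij}-\delta)^{1-t^*}}+\frac{|M'_{il}|}{(P_{il}+\delta)^{1-t^*}}+\frac{|M'_{kj}|}{(P_{kj}+\delta)^{1-t^*}}+\frac{M'_{kl}}{(P_{kl}-\delta)^{1-t^*}}\\
&\geq\frac{A}{(m+\delta)^{1-t^*}}+\frac{M'_{kl}}{(P_{kl}-\delta)^{1-t^*}}.
\end{align*}
The last expression is continuous at $\delta=0$. If it were positive there, $f$ would strictly decrease near $0$, contradicting optimality. Therefore
\[
0<P_{kl}^{1-t^*}\leq\frac{-M'_{kl}}{A}\cdot m^{1-t^*}.
\]
This forces $M'_{kl}<0$, which proves (a). By \eqref{eq:tilde}, it is also the inequality in (b).
\end{proof}

\section{Proofs of the Results on Ties}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Let $\Mat{P}$ be optimal. Since $r(I)=c(J)$, the blocks $I\times J^c$ and $I^c\times J$ carry the same mass $\eta$. The first contributes at least $C\eta^{t^*}$ to $F$, because $z\mapsto z^{t^*}$ is subadditive. The second contributes at least $-C\eta^{t^*}$, because each of its entries is at most $\eta$. Setting both blocks to zero therefore does not increase $F$.

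Suppose that $\eta>0$. Let $u_a$ and $v_b$ be the masses that this operation removes from row $a$ and column $b$. Then $u(I)=u(I^c)=v(J)=v(J^c)=\eta$, so adding $u_av_b/\eta$ at every cell of $(I\times J)\cup(I^c\times J^c)$ restores the marginals. The added mass is $2\eta>0$, and every cell that receives some has $r_ac_b>0$, hence $M'_{ab}<0$. We obtain a plan with strictly smaller $F$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
Choose a tie with $0<r(I)=c(J)<1$, and then $i\in I^c$ and $j\in J$ with $r_ic_j>0$. Set $M_{ab}=L$ on $I\times J^c$ and $M_{ab}=0$ elsewhere. Outside $I\times J^c$, we have $M'_{ab}<0$ whenever $r_ac_b>0$, and in particular $M'_{ij}<0$. The constant $C$ of Lemma \ref{lem:block} does not depend on $L$. For large $L$, the lemma applies and gives $P_{ij}=0$ in every optimal plan.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mix}]
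For $\delta\in[0,1]$, the matrix $(1-\delta)\Mat{P}+\delta\Mat{Q}$ is a plan, and as $\delta\downarrow0$,
\[
F\big((1-\delta)\Mat{P}+\delta\Mat{Q}\big)-F(\Mat{P})=\delta^{t^*}\sum_{(a,b):\,P_{ab}=0}M'_{ab}\,Q_{ab}^{t^*}+O(\delta).
\]
No term of the sum is positive. If $P_{ij}=0$, one term is strictly negative, and then so is the whole expression for small $\delta>0$. This contradicts optimality.
\end{proof}

\end{document}
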